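\documentclass[envcountsect,envcountsame,final,orivec]{llncs}

\usepackage{times}
\usepackage{url}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[left=3cm,right=3cm,top=3.8cm,bottom=3.8cm]{geometry}

\spnewtheorem{remarkbf}[theorem]{Remark}{\bfseries}{\rmfamily}
\spnewtheorem{examplebf}[theorem]{Example}{\bfseries}{\rmfamily}

\newcommand{\ud}{\triangleq}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\rnd}{\lfloor\cdot\rfloor}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\edge}[1]{\xrightarrow{\;#1\;}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Aff}{\textnormal{\textsc{Aff}}}
\newcommand{\Const}{\textnormal{\textsc{Const}}}
\newcommand{\Line}{\textnormal{\textsc{Line}}}
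\newcommand{\MP}{\mathrm{MP}}
\newcommand{\EquSLP}{\mathrm{EquSLP}}
\newcommand{\PosSLP}{\mathrm{PosSLP}}
\newcommand{\ACIT}{\mathrm{ACIT}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\ini}{\mathit{in}}
\newcommand{\err}{\mathit{err}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\quo}{quo}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Least}{Least}
\DeclareMathOperator{\Reach}{Reach}

\begin{document}

\title{Strongest and Weakest Inductive Invariants in Karr's Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
It is decidable whether an affine property of an affine program with equality
guards has an inductive invariant in Karr's domain of affine equalities. We ask
what this decision costs, and whether weakest invariants can be synthesized as
well as strongest ones. For programs over the rationals, the decision problem is
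complete for $\Ptime^{\EquSLP}$, so it is in $\Ptime$ if and only if polynomial
identity testing for general arithmetic circuits is. It becomes
$\Ptime^{\PosSLP}$-complete when atomic inequality guards are added, and
$\PSPACE$-complete when rounding is added. These lower bounds hold for loop-free
programs with two variables. Next, we show that the weakest (that is, maximal)
affine invariants of a program with equality guards can encode the rational zeros
of any polynomial. By the recently announced negative solution of Hilbert's tenth
problem over $\bQ$, no algorithm computes a weakest invariant, and it is
undecidable whether there is an invariant with one equation per control node.
\end{abstract}

\section{Introduction}

An inductive invariant of a program is a set of states which contains the initial
states and is closed under transitions. Static analyses prove a safety property by
finding, in a fixed abstract domain~\cite{CC77,CC79}, an inductive invariant which
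entails it. The \emph{Monniaux problem} for a domain asks whether a given property
of a given program has a proof of this kind~\cite{fijalkow,mon19}. Already for
linear programs, it is undecidable for semilinear sets~\cite{fijalkow} and for
convex polyhedra~\cite{mon26}. For domains having best approximations,
Ranzato~\cite{ranzato} reduces it to a least fixpoint computation, and derives its
decidability for Karr's domain $\Aff$ of affine equalities~\cite{karr} on programs
with affine assignments and equality guards. This computation yields the
\emph{strongest} invariant. Building on~\cite{cou00,padon}, he also gives a
co-inductive algorithm for the \emph{weakest} invariant. That algorithm needs a
domain closed under unions, and $\Aff$ is not.

Two questions about $\Aff$ arise from this picture. What is the complexity of its
Monniaux problem? Can its weakest invariants be computed by some other means?
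Without guards, both are matters of linear algebra. In particular,
M\"uller-Olm and Seidl~\cite{seidl} compute the strongest invariant in polynomial
time, using numbers of polynomial length. With equality guards, they prove that
the \emph{validity} of an affine equality is undecidable, which says nothing about
its provability in $\Aff$. Gulwani and Necula~\cite{gulwani} give a randomized
polynomial-time analysis which takes equality guards into account. Hardness
results are known for polynomial invariants~\cite{manssour,muellner}, but we are
not aware of any for the two questions above.

\paragraph{\textbf{Main Contributions.}}
Both answers come from one fact: the best correct approximation in $\Aff$ of a
linear program can multiply. A join followed by an equality guard draws a line
through two points and cuts it with a fixed line, and this is enough to simulate
any arithmetic circuit (Section~\ref{sec-arith}). Unless stated otherwise,
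variables range over $\bQ$, each guard is a single constraint, and initial states
and properties belong to $\Aff$.

Theorem~\ref{th-class} classifies the Monniaux problem on $\Aff$ according to the
commands allowed besides affine and nondeterministic assignments:
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
guards $\neq,<,\leq$ and rounding, but no equality guards & in $\Ptime$\\
equality guards, with or without guards $\neq$ & $\Ptime^{\EquSLP}$-complete\\
equality guards and inequality guards & $\Ptime^{\PosSLP}$-complete\\
equality guards and rounding $x:=\floor{x}$ & $\PSPACE$-complete\\
\hline
\end{tabular}
\end{center}
Hardness holds for loop-free programs with two variables, whereas with one
variable all cases are in $\Ptime$. The second row covers the programs
of~\cite{ranzato}. It shows that a deterministic polynomial-time algorithm for
them would derandomize polynomial identity testing. We also show that all the
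invariants proving a property may need exponentially many bits. On integer
programs with two-sided linear guards, the problem is $\PSPACE$-hard even when
$\Aff$ loses no affine information (Theorem~\ref{th-complete}).

Theorem~\ref{th-points} shows that the weakest invariants of a program with
equality guards can be made to correspond to the rational zeros of any given
polynomial. Recent preprints on Diophantine sets~\cite{bb,oai-q,oai-sf}, recalled
in Section~\ref{sec-dioph}, then give three negative results.
\begin{enumerate}[(i)]
\item Weakest invariants cannot be computed, even for a fixed program with
equality guards (Corollary~\ref{cor-weakest}).
\item If inequality guards and rounding are allowed too, this remains true under
the promise that the weakest invariant is unique (Theorem~\ref{th-greatest}).
\item The Monniaux problem is undecidable if only one equation is allowed at each
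control node, already for loop-free programs with equality guards and two
variables (Theorem~\ref{th-line}).
\end{enumerate}

Doing arithmetic by joins and meets goes back to von Staudt~\cite{staudt}. It has
been used to relate geometric realizability to Diophantine
equations~\cite{sturmfels} and to study satisfiability in subspace
lattices~\cite{hz}. In a program, meets are taken only with subspaces written in
the program text, and our gadgets are designed for this restriction.
Theorem~\ref{th-points} is close in spirit to Reineke's realization of projective
varieties as quiver Grassmannians~\cite{reineke}. There the dimensions of the
invariant subspaces are prescribed, while here they are forced by guards and by
maximality.

\section{Background}

\subsection{Programs and Affine Inductive Invariants}

The domain $\Aff$ consists of the affine subspaces of $\bQ^n$, including
$\varnothing$, ordered by inclusion. The affine hull of $X$ is denoted by
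$\aff(X)$, and $A\sqcup B\ud\aff(A\cup B)$. The height of $\Aff$ is $n+1$.

A program $\cP$ has variables $\vec{x}=(x_1,\dots,x_n)$, a finite set $Q$ of
control nodes, and finitely many edges $q\edge{t}q'$. The command $t$ is one of
the following:
\begin{enumerate}[(i)]
\item an affine assignment $\vec{x}:=M\vec{x}+\vec{b}$, or a nondeterministic
assignment $x_j:=\,?$;
\item a guard $\ell(\vec{x})\bowtie 0$, where $\ell$ is affine and
${\bowtie}\in\{=,\neq,<,\leq\}$;
\item a rounding $x_j:=\floor{x_j}$.
\end{enumerate}
We write $t(X)$ for the set of successors of $X\subseteq\bQ^n$ under $t$. A
program is \emph{loop-free} if its graph is acyclic. For
$F\subseteq\{=,\neq,<,\leq,\rnd\}$, the class $\cC[F]$ consists of the programs
which use only assignments (i) and the kinds of commands listed in $F$. The class
$\cC_{\Aff}$ of~\cite{ranzato} becomes $\cC[=]$ once conjunctions and disjunctions
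of equalities are split into consecutive and parallel edges.

A family $I\in\Aff^Q$ is \emph{inductive} if $t(I_q)\subseteq I_{q'}$ for every
edge $q\edge{t}q'$. An \emph{instance} is a triple $\tuple{\cP,S,T}$, where
$S,T\in\Aff^Q$ are the initial states and the property. An \emph{invariant} of the
instance is an inductive family $I$ such that $S\subseteq I\subseteq T$
componentwise. The Monniaux problem $\MP[F]$ asks whether an instance with
$\cP\in\cC[F]$ has an invariant. Vectors and matrices in the input are written in
full, with rational entries in binary. An \emph{unreachability instance} has two
distinguished nodes $\ini$ and $\err$. Its family $S$ is $\bQ^n$ at $\ini$ and
empty elsewhere, and its family $T$ is empty at $\err$ and $\bQ^n$ elsewhere.

The \emph{best correct approximation} (bca) of a command $t$ is
$t^\sharp(A)\ud\aff(t(A))$. Inductive families are closed under intersections, so
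there is a least one containing $S$, denoted by $\Least(S)$. An invariant exists
iff $\Least(S)\subseteq T$, and then $\Least(S)$ is the strongest
one~\cite[Lemma~3.2]{ranzato}. Let $\Reach_q$ be the set of values reachable at
$q$ from $S$. An instance is \emph{fixpoint complete} if
$\Least(S)_q=\aff(\Reach_q)$ for all $q$. In this case an invariant exists iff all
the reachable states satisfy $T$.

\subsection{Arithmetic Circuits}

Given a circuit which computes an integer $N$ from the constant $1$ by
$+,-,\times$, the problem $\EquSLP$ asks whether $N=0$, and $\PosSLP$ asks whether
$N>0$. Given such a circuit with indeterminates, the polynomial identity testing
problem $\ACIT$ asks whether it computes the zero polynomial. We use the following
results.
\begin{enumerate}[(C1)]
\item $\EquSLP$ and $\ACIT$ are polynomial-time equivalent and belong to
$\mathsf{coRP}$ (see~\cite{abkm}).
\item If $\ACIT\in\mathsf{NP}$ then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or
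the permanent has no polynomial-size arithmetic circuits over $\bZ$~\cite{ki}.
\item A language is in $\PSPACE$ iff it is decided in polynomially many steps by a
deterministic RAM over $\bN$ with unit-cost addition, truncated subtraction,
multiplication and integer division~\cite{bms,hs}.
\end{enumerate}

A \emph{field circuit} computes over $\bQ$, from its inputs and the constant $1$,
by $+,-,\times$ and $a\mapsto a^{-1}$, where $0^{-1}\ud 0$. An \emph{ordered
circuit} is a field circuit which may also use $a\mapsto|a|$, and a \emph{rounding
circuit} is a field circuit which may also use $a\mapsto\floor{a}$. An
\emph{$\bN$-circuit} computes over $\bN$, from the constant $1$, by $+$, $\times$,
$a\monus b\ud\max(a-b,0)$ and $\quo(a,b)\ud\floor{a/(b+1)}$. Hardness always
refers to polynomial-time many-one reductions. The next lemma collects standard
simulations (cf.~\cite{abkm}) in the form that we need.

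\begin{lemma}\label{lem-std}
\begin{enumerate}[{\rm (a)}]
\item Suppose that a language is decided in polynomially many steps, each of which
is a bit operation, or a field operation or zero test on rational registers. Then
it is in $\Ptime^{\EquSLP}$. If sign tests are also allowed, it is in
$\Ptime^{\PosSLP}$. If sign tests and $\rnd$ are also allowed, it is in $\PSPACE$.
\item Deciding whether a circuit without inputs has value $0$ is
$\Ptime^{\EquSLP}$-hard for field circuits, $\Ptime^{\PosSLP}$-hard for ordered
circuits, and $\PSPACE$-hard both for $\bN$-circuits and for rounding circuits.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Represent a rational by a numerator and a nonzero denominator. In the first
two cases these are gates of one growing circuit over $+,-,\times$. A field
operation appends a bounded number of gates, and a test is an oracle query on the
product of numerator and denominator. In the third case we store them, by sign and
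magnitude, in the registers of the RAM of (C3).

(b) On a given input, a polynomial-time oracle machine unfolds into a Boolean
circuit of polynomial size with oracle gates. Negation and conjunction are $1-a$
and $ab$. After padding by multiplications by $1$, we may assume that every query
is a circuit with gates $0,\dots,N$, where gate $0$ is the constant $1$ and gate
$N$ is the output. We may also assume that the query is written as bits
$s_{k,i,j,\circ}$, for $i,j<k$ and $\circ\in\{+,-,\times\}$, which say whether
gate $k$ applies $\circ$ to the gates $i$ and $j$. The values of its gates are
then computed from these bits by
\[
z_0=1,\qquad z_k=\textstyle\sum_{i,j,\circ}s_{k,i,j,\circ}\cdot(z_i\circ z_j).
\]
The answer of $\EquSLP$ is $1-z_Nz_N^{-1}$. The answer of $\PosSLP$ is $ww^{-1}$,
where $w=z_N+|z_N|$. The circuit outputs the negation of the acceptance bit.

For $\PSPACE$, unfold the RAM of (C3). Represent its program counter by flags in
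$\{0,1\}$, and its memory by the list of the address--value pairs written so far,
including the input. An $\bN$-circuit tests equality by
$1\monus((a\monus b)+(b\monus a))$, and selects between $a$ and $b$ according to a
flag $f$ by $fa+(1\monus f)b$. Hence it can look up the latest value written at an
address. It simulates a step by evaluating all the instructions and selecting the
current one, using $\floor{a/b}=\quo(a,b\monus 1)$ for $b\geq 1$. The resulting
circuit has polynomial size. Finally, rounding circuits simulate $\bN$-circuits,
because $a\monus b=(a-b+|a-b|)/2$ and $|a|=a+2a\floor{a/(a^2+1)}$. \qed
\end{proof}

\subsection{Diophantine Sets}\label{sec-dioph}

For every recursively enumerable (r.e.) set $H\subseteq\bN$ there are polynomials
$p_1,p_2,p_3$ with integer coefficients such that, for all $k\in\bN$:
\begin{enumerate}[(D1)]
\item $k\in H$ iff $p_1(k,\cdot)$ has a zero in natural numbers (the DPRM theorem,
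see~\cite{mat});
\item $k\in H$ iff $p_2(k,\cdot)$ has a rational zero~\cite[Corollary~1.2(1)]{bb};
\item $p_3(k,\cdot)$ has exactly one zero in natural numbers if $k\in H$, and none
otherwise~\cite{oai-sf,co}.
\end{enumerate}
By (D2), it is undecidable whether a polynomial has a rational zero, as first
announced in~\cite{oai-q}. The results (D2) and (D3) come from preprints of 2026.
They are used only in Section~\ref{sec-weakest}, in the statements which name
them, and our reductions do not depend on them.

\section{Best Correct Approximations as Arithmetic}\label{sec-arith}

We show that least fixpoints in $\Aff$ and unit-cost arithmetic simulate each
other. The following loop shows how multiplication appears.

\begin{examplebf}\label{ex-mult}
Consider $\textbf{while}~y\neq 0~\textbf{do}~(y,z):=(y-1,\,z-x)$, together with
the property that $z=0$ on exit. Start from $(x,y,z)=(a,b,c)$ with $b\neq 0$. At
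the loop head, the least inductive family is the line
$\{(a,b-s,c-sa)\mid s\in\bQ\}$. The exit guard $y=0$ cuts it in the point
$(a,0,c-ab)$. Hence an invariant exists iff $c=ab$. \qed
\end{examplebf}

\subsection{From Programs to Arithmetic}

\begin{lemma}\label{lem-bca}
Let $A\in\Aff$ be nonempty and let $\vec{e}_j$ be the $j$-th unit vector.
\begin{enumerate}[{\rm (a)}]
\item If $t$ is an affine assignment or an equality guard then
$t^\sharp(A)=t(A)$. If $t$ is $x_j:=\,?$ then $t^\sharp(A)=A+\bQ\vec{e}_j$, which
is the join of the images of $A$ under $x_j:=0$ and $x_j:=1$.
\item Let $t$ be $\ell\bowtie 0$ with ${\bowtie}\in\{\neq,<,\leq\}$. If $\ell$ is
constant on $A$ and violates the guard then $t^\sharp(A)=\varnothing$. Otherwise
$t^\sharp(A)=A$.
\item Let $t$ be $x_j:=\floor{x_j}$. If $x_j$ has a constant value $c$ on $A$ then
$t^\sharp(A)$ is the image of $A$ under $x_j:=\floor{c}$. Otherwise
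$t^\sharp(A)=A+\bQ\vec{e}_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the nonconstant cases of (b) and (c) need an argument. An affine form which
is not constant on $A$ takes every rational value on $A$, and any two of its level
sets in $A$ span $A$. In (b), the levels $\ell=-1$ and $\ell=-2$ pass the guard.
In (c), the levels $x_j=0$ and $x_j=1$ are fixed by $t$, so
$A\subseteq t^\sharp(A)\subseteq A+\bQ\vec{e}_j$. A point $\vec{a}\in A$ with
$a_j=\frac12$ is sent to $\vec{a}-\frac12\vec{e}_j$, so $\vec{e}_j$ is a direction
of $t^\sharp(A)$. \qed
\end{proof}

In particular, the bca of a guard $\ell\neq 0$ is computable, contrary to a
conjecture in~\cite[Section~4.2]{ranzato}. This also follows from the general
method of~\cite{rsy}.

\begin{lemma}\label{lem-upper}
Given the coefficients of $\cP$ and affine bases of $S$ in rational registers,
affine bases of $\Least(S)$ can be computed in a number of steps polynomial in $n$
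and in the numbers of nodes and edges. Besides bit operations, field operations
and zero tests, the computation uses sign tests only for guards $<,\leq$, and
$\rnd$ only for roundings.
\end{lemma}
\begin{proof}
Start from $I:=S$. While some edge $q\edge{t}q'$ satisfies
$t^\sharp(I_q)\not\subseteq I_{q'}$, set $I_{q'}:=I_{q'}\sqcup t^\sharp(I_q)$. The
family $I$ stays below $\Least(S)$ and is inductive on exit, so it ends as
$\Least(S)$. Each update increases a dimension, so there are at most $(n+1)|Q|$
updates. Inclusions, joins, affine images and intersections with a hyperplane are
computed by Gaussian elimination. By Lemma~\ref{lem-bca}, the remaining commands
require us to test whether a form is constant on a basis, and then to apply at
most one test or one $\rnd$ to this constant. \qed
\end{proof}

\subsection{From Arithmetic to Programs}

We use two variables $x,y$, and write $L(a)$ for the vertical line $x=a$. The
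value of a gate $g$ on the input $\vec{v}$ is denoted by $g(\vec{v})$.

\begin{lemma}[\textbf{Simulation in the Plane}]\label{lem-sim}
From a field, ordered or rounding circuit $C$ with input gates $g_1,\dots,g_m$ one
can build in polynomial time a loop-free program $\cP_C$ with two variables and
coefficients in $\{0,\pm1,2\}$. It has a node $\ini$ and a node $[g]$ for each
gate $g$, and the following hold for all $\vec{v}\in\bQ^m$.
\begin{enumerate}[{\rm (a)}]
\item If $I$ is inductive, $I_{\ini}\neq\varnothing$ and $(v_i,0)\in I_{[g_i]}$
for all $i$, then $(g(\vec{v}),0)\in I_{[g]}$ for all gates $g$.
\item There is an inductive family $J^{\vec{v}}$ which is $\bQ^2$ at $\ini$, is
$L(g(\vec{v}))$ at each $[g]$, and is a line or empty at every other node.
\end{enumerate}
The program is in $\cC[=]$ for a field circuit and in $\cC[=,\rnd]$ for a rounding
circuit. For an ordered circuit, it can be taken in either of $\cC[=,<]$ and
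$\cC[=,\leq]$.
\end{lemma}
\begin{proof}
Let $\avg(a,b)\ud(a+b)/2$. Since $a+b=2\avg(a,b)$ and
$ab=\avg(a,b)^2-\avg(a,-b)^2$, we may assume that the gates are the inputs, $1$,
$-a$, $2a$, $\floor{a}$, $|a|$, $\avg(a,b)$, $a^2$ and $a^{-1}$. No edge enters
$\ini$ or an input node. For each other gate $g$ we give the edges which enter
$[g]$ and, if needed, an auxiliary node $r_g$. We check (a) and (b) by induction
along the circuit. The arguments of $g$ are called $f,h$, and their values $a,b$.

For the constant $1$ we use the edge $\ini\edge{(x,y):=(1,0)}[g]$. For $-a$, $2a$
and $\floor{a}$ we use one edge from $[f]$ to $[g]$, labeled respectively by
$x:=-x$, $x:=2x$ and $x:=\floor{x}$. Both claims are immediate in these cases.

For $|a|$, let $\prec$ be the available symbol among $<$ and $\leq$. We use
\[
[f]\edge{-x\prec 0}[g],\qquad [f]\edge{x=0}[g],\qquad
[f]\edge{x\prec 0}r_g\edge{x:=-x}[g].
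\]
At least one of these paths is enabled when $x=a$, and each enabled path sends
$(a,y)$ to $(|a|,y)$. This gives (a). It also gives (b), if we put at $r_g$ the
line $L(a)$ when $a\prec 0$, and $\varnothing$ otherwise.

Each of the three remaining gates has two assignment edges into $r_g$, followed by
$r_g\edge{y=0}[g]$:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
gate & first edge & second edge & line $K_g$ ($s\in\bQ$)\\
\hline
$\avg(a,b)$ & $(x,y):=(x,1)$ from $[f]$ & $(x,y):=(x,-1)$ from $[h]$
 & $(a+s(b-a),\,1-2s)$\\
$a^2$ & $(x,y):=(0,x)$ from $[f]$ & $(x,y):=(x,x-1)$ from $[f]$ & $(sa,\,a-s)$\\
$a^{-1}$ & $(x,y):=(0,1)$ from $[f]$ & $(x,y):=(1,1-x)$ from $[f]$ & $(s,\,1-sa)$\\
\hline
\end{tabular}
\end{center}
The gate $a^{-1}$ has the additional edge $[f]\edge{x=0}[g]$.

These assignments do not read $y$, so each of them sends the whole vertical line
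of its argument to a single point. In each row the two points are distinct, and
they are the points $s=0$ and $s=1$ of $K_g$. Thus $K_g\subseteq I_{r_g}$ in (a),
and we put $K_g$ at $r_g$ in (b). The line $K_g$ meets $y=0$ exactly at
$s=\frac12$, $s=a$ and $s=1/a$ respectively, that is, in the point
$(g(\vec{v}),0)$. The only exception is the gate $a^{-1}$ with $a=0$. There $K_g$
misses $y=0$, and the additional edge carries $(0,0)$ and $L(0)$ to $[g]$. When
$a\neq 0$, that edge is disabled on $L(a)$. Hence (a) and (b) hold in all
cases. \qed
\end{proof}

We denote by $\cP_C^{\err}$ the following variant. Extend $C$ by a gate $o$ which
computes $C(\vec{v})\,C(\vec{v})^{-1}\in\{0,1\}$, apply Lemma~\ref{lem-sim}, and
add the edge $[o]\edge{x=1}\err$. The lemma gives at once:

\begin{corollary}\label{cor-sim}
Consider $\cP_C^{\err}$. If $C(\vec{v})\neq 0$ then every family $I$ as in
Lemma~\ref{lem-sim}~{\rm (a)} is nonempty at $\err$. If $C(\vec{v})=0$ then
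$J^{\vec{v}}$, extended by $\varnothing$ at $\err$, is inductive.
\end{corollary}

\section{Strongest Affine Inductive Invariants}

\subsection{Complexity of the Monniaux Problem}

\begin{theorem}[\textbf{Classification}]\label{th-class}
Let $F\subseteq\{=,\neq,<,\leq,\rnd\}$.
\begin{enumerate}[{\rm (a)}]
\item If $F$ does not contain $=$, or if programs are restricted to one variable,
then $\MP[F]$ is in $\Ptime$.
\item If $F$ is $\{=\}$ or $\{=,\neq\}$ then $\MP[F]$ is
$\Ptime^{\EquSLP}$-complete.
\item If $F$ contains $=$ and at least one of $<,\leq$, but not $\rnd$, then
$\MP[F]$ is $\Ptime^{\PosSLP}$-complete.
\item If $F$ contains $=$ and $\rnd$ then $\MP[F]$ is $\PSPACE$-complete.
\end{enumerate}
In {\rm (b)--(d)}, hardness holds for loop-free unreachability instances with two
variables and coefficients in $\{0,\pm1,2\}$.
\end{theorem}
\begin{proof}
(b)--(d) The input numbers are loaded into registers by Horner's rule. We then
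compute $\Least(S)$ by Lemma~\ref{lem-upper} and test $\Least(S)\subseteq T$. The
upper bounds follow from Lemma~\ref{lem-std}~(a). For a circuit $C$ without
inputs, Corollary~\ref{cor-sim} says that the unreachability instance of
$\cP_C^{\err}$ has an invariant iff $C$ has value $0$. The lower bounds follow
from Lemma~\ref{lem-std}~(b).

(a) Call \emph{elementary} the identity, the affine assignments of $\cP$, and the
maps $x_j:=0$, $x_j:=1$ and $x_j:=\floor{x_j}$. By Lemma~\ref{lem-bca}, if $t$ is
not an equality guard then $t^\sharp(A)$ is spanned by images, under elementary
maps, of points of a basis of $A$. If $n=1$, an equality guard $\ell=0$ yields
$A$, $\varnothing$ or the root of $\ell$. We may therefore run the iteration of
Lemma~\ref{lem-upper} by extending the stored bases with such points, without ever
changing a stored point.

At most $N=(n+1)|Q|$ points are stored. Hence each of them is obtained by at most
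$N$ elementary maps from a starting point, which is a basis point of $S$ or the
root of a guard. Let $D$ be the product of the denominators which occur in $\cP$
and in the starting points. Every stored point lies in $D^{-(N+1)}\bZ^n$, and the
logarithm of its norm is polynomially bounded from above. So all these points have
polynomial length, and the rank computations on them take polynomial time. \qed
\end{proof}

\begin{corollary}\label{cor-pit}
$\MP[=]$ is in $\mathsf{BPP}$, and it is in $\Ptime$ iff $\ACIT$ is in $\Ptime$.
If $\MP[=]$ is in $\mathsf{NP}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$
or the permanent has no polynomial-size arithmetic circuits over $\bZ$.
\end{corollary}
\begin{proof}
By (C1), $\Ptime^{\EquSLP}=\Ptime^{\ACIT}\subseteq\mathsf{BPP}$. By
Theorem~\ref{th-class}~(b), $\MP[=]$ belongs to this class and $\ACIT$ many-one
reduces to it. The last claim follows from (C2). \qed
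\end{proof}

One might try to place $\MP[=]$ in $\mathsf{NP}$ by guessing the invariant. This
fails, because the growth of numbers that~\cite{seidl} avoids for unguarded
programs is unavoidable with equality guards.

\begin{theorem}\label{th-size}
For every $k$ there is a loop-free unreachability instance in $\cC[=]$, with two
variables, $O(k)$ edges and coefficients in $\{0,\pm1,2\}$, which has an invariant
and all of whose invariants need $\Omega(2^k)$ bits when written by equations or
by generators.
\end{theorem}
\begin{proof}
Let $C$ compute $N=2^{2^k}$ at a gate $g$ by repeated squaring, and add
$[g]\edge{x=1}\err$ to $\cP_C$. Lemma~\ref{lem-sim}~(b) provides an invariant. By
Lemma~\ref{lem-sim}~(a), every invariant $I$ has $(N,0)\in I_{[g]}$. Since
$I_{[g]}$ misses the line $x=1$, the form $x$ is constant on it. So every point of
$I_{[g]}$ has the coordinate $N$. In any system of integer equations for
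$I_{[g]}$, at most two equations already imply $x=N$. By Cramer's rule, one of
their coefficients has absolute value at least $\sqrt{N/2}$. \qed
\end{proof}

\begin{remarkbf}
For loop-free programs, the concrete question whether all reachable states satisfy
$T$ is in $\mathsf{coNP}$: a violation consists of a path and a solution of a
mixed-integer linear system. Thus, unless $\mathsf{NP}=\PSPACE$, for loop-free
programs with equality guards and rounding it is strictly harder to decide whether
a property is provable in $\Aff$ than whether it is true. \qed
\end{remarkbf}

\subsection{Relationship with Completeness}

The programs of Lemma~\ref{lem-sim} compute with spurious states, which are
created by joins. It is therefore natural to ask whether hardness is only an
effect of the imprecision of $\Aff$. It is not, provided that we allow loops and
more variables.

Here we also consider \emph{integer programs}. Their variables range over $\bZ$,
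their coefficients are integers, and a guard may be a conjunction or a disjunction
of two linear inequalities. They belong to the class $\cC_{\Const}$
of~\cite{ranzato}, and do not use rounding. For them, an element $A\in\Aff$ stands
for $A\cap\bZ^n$.

\begin{theorem}[\textbf{Hardness under Fixpoint Completeness}]\label{th-complete}
The Monniaux problem on $\Aff$ is
\begin{enumerate}[{\rm (a)}]
\item $\EquSLP$-hard for $\cC[=,\neq]$,
\item $\PosSLP$-hard for $\cC[=,\neq,<,\leq]$,
\item $\PSPACE$-hard for integer programs,
\end{enumerate}
by reductions which produce only fixpoint complete instances. Each of these
consists of a deterministic while-program without nested loops, which terminates
from its single initial state.
\end{theorem}
\begin{proof}
Given an $\bN$-circuit, take a variable $x_k$ for each gate and a counter $c$, all
initially $0$. The program evaluates the gates in order. The gates $1$ and
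$x_i+x_j$ are assignments, and $x_i\monus x_j$ is a conditional on $x_j\leq x_i$.
The gates $x_ix_j$ and $\quo(x_i,x_j)$ are, respectively:
\begin{align*}
&(x_k,c):=(-2x_i,\;x_j+2);
 &&\textbf{while}~c\neq 0~\textbf{do}~(x_k,c):=(x_k+x_i,\;c-1)\\
&(x_k,c):=(-2,\;x_i+2x_j+2);
 &&\textbf{while}~\neg(0\leq c\leq x_j)~\textbf{do}~(x_k,c):=(x_k+1,\;c-x_j-1)
\end{align*}
The first loop runs $x_j+2$ times and the second $\quo(x_i,x_j)+2$ times. Both
leave the value of the gate in $x_k$.

We claim that $R\ud(\aff(\Reach_q))_q$ is inductive. Since
$S\subseteq R\subseteq\Least(S)$, this gives fixpoint completeness. A node outside
the loops is reached at most once, so the edges which leave it respect $R$.
Consider a loop entered in the state $\vec{p}$. Each iteration adds the same
vector $\vec{d}$, whose coordinates $x_i,x_j$ are zero, and there are at least two
iterations. So, both at the loop head and at the node before the body, $R$ is the
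line $\vec{p}+\bQ\vec{d}$. Its integer points are $\vec{p}+\bZ\vec{d}$, because
$\vec{d}$ is integral and has a coordinate $\pm1$. The body maps this line into
itself. In the first loop, the exit guard holds at $\vec{p}+s\vec{d}$ only for
$s=x_j+2$. In the second loop, which is used only over $\bZ$, it holds only for
the unique integer $s$ with $0\leq x_i-(s-2)(x_j+1)\leq x_j$. In both cases this
is the state in which the execution leaves the loop. The claim follows.

For (c), require the output variable to be $0$ at the end of the program, and
apply Lemma~\ref{lem-std}~(b). For (a) and (b), write each gate of the given
circuit as a difference $a^+-a^-$ of two gates computed by $+$ and $\times$ alone,
starting from $1=(1+1)-1$. This increases the size by a constant factor. For the
output gate, require $a^+=a^-$ in (a), and $1\monus(a^+\monus a^-)=0$ in (b). \qed
\end{proof}

In these instances the property is either provable in $\Aff$ or false. Hence the
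three lower bounds apply to \emph{every} sound and terminating verifier which
proves at least what $\Aff$ proves on these programs, whatever domain or
representation it uses.

\section{Weakest Affine Inductive Invariants}\label{sec-weakest}

We call an invariant \emph{weakest} if it is maximal under inclusion among the
invariants of its instance. Since $\Aff^Q$ has finite height, every invariant is
contained in a weakest one. A \emph{greatest} invariant exists iff there is
exactly one weakest invariant.

\subsection{Provable Initial States}

In a domain closed under unions, the co-inductive algorithm of~\cite{ranzato}
computes the union of all the inductive families below $T$. We first describe this
union for $\Aff$. For a node $q$, let
\[
W(\cP,T,q)\ud\textstyle\bigcup\{I_q\mid I\subseteq T,\ I\text{ is inductive}\}.
\]
This is the set of values $\vec{v}$ such that $T$ is provable in $\Aff$ from the
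single initial state $(q,\vec{v})$. In Example~\ref{ex-mult}, at the loop head, it
is the quadric $z=xy$.

\begin{theorem}\label{th-univ}
Let $n\geq 2$. The sets $W(\cP,T,q)$, for $\cP\in\cC[=]$ with $n$ variables, are
exactly the finite Boolean combinations of sets
$\{\vec{v}\in\bQ^n\mid p(\vec{v})=0\}$ with $p\in\bQ[x_1,\dots,x_n]$. For
$\cC[=,<]$ the same holds with $p(\vec{v})>0$ in place of $p(\vec{v})=0$. In both
cases loop-free programs suffice.
\end{theorem}
\begin{proof}
Run the algorithm of Lemma~\ref{lem-upper} from $(q,\vec{v})$, and test inclusion
in $T$. The number of steps is bounded independently of $\vec{v}$, so there are
finitely many computation paths. Along a path, the numerators and denominators of
the registers are fixed polynomials in $\vec{v}$. So the inputs which follow that
path are defined by zero tests, or by zero and sign tests, on polynomials. The set
$W$ is the union of these sets over the accepting paths.

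Conversely, let $X$ be such a Boolean combination. As in the proof of
Lemma~\ref{lem-std}~(b), some field circuit, respectively ordered circuit, $C$
vanishes exactly on $X$. Let $\cP_C^{\err}$ act on $x_1,x_2$. Relabel the edges
which leave $\ini$ by $\vec{x}:=(1,0,\dots,0)$, and add the edges
$\ini\edge{\vec{x}:=(x_i,0,\dots,0)}[g_i]$. Let $T$ require only that $\err$ be
empty. Corollary~\ref{cor-sim}, applied in the plane $\bQ^2\times\{\vec{0}\}$,
shows that an invariant from $(\ini,\vec{v})$ exists iff $C(\vec{v})=0$. \qed
\end{proof}

\subsection{Weakest Invariants and Rational Points}

Theorem~\ref{th-univ} does not yet show that finding \emph{one} weakest invariant
is hard. An invariant may be maximal just because large subspaces at the inner
nodes prevent any enlargement at the entry. The next construction leaves no such
choice.

A \emph{quadratic system} $\cE$ is a finite set of equations
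$v_iv_j=\ell(\vec{v})$, where $\vec{v}=(v_0,\dots,v_m)$, $i,j\in[0,m]$, and $\ell$
is a homogeneous linear form. A \emph{solution} is a vector
$\vec{v}\in\bQ^{m+1}$ with $v_0=1$ which satisfies all these equations.

A polynomial $p$ of degree at most $d$ gives a system $\cE_p$ as follows. Take an
unknown for each monomial of degree at most $d$, with $v_0$ for the monomial $1$,
and define each monomial of degree at least $2$ by an equation $v_iv_j=v_k$. Then
$p$ becomes a linear form $\ell_p$, and we add the equation
$v_0v_0=v_0+\ell_p(\vec{v})$. The solutions of $\cE_p$ correspond bijectively to
the rational zeros of $p$, and those in $\bN^{m+1}$ to its zeros in natural
numbers.

The program $\cR_\cE\in\cC[=]$ has two vectors of variables,
$\vec{u}=(u_0,\dots,u_m)$ and $\vec{w}=(w_0,\dots,w_m)$. Its nodes are $q$, $c_0$,
and a node $c_e$ for each equation $e\colon v_iv_j=\ell(\vec{v})$ of $\cE$. Its
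edges and its property $T$ are:
\begin{align*}
&q\edge{(\vec{u},\vec{w}):=(\vec{w},\vec{u})}q,\qquad q\edge{\vec{w}:=\vec{0}}q,
 &&T_q\ud\bQ^{2m+2},\\
&q\edge{u_0=0}c_0, &&T_{c_0}\ud\{\vec{u}=\vec{0}\},\\
&q\edge{w_0=u_i}c_e, &&T_{c_e}\ud\{w_j=\ell(\vec{u})\}.
\end{align*}
The only initial state is the origin at $q$. The origin is reachable at every
node, and no other value is. So the strongest invariant exists and coincides with
the set of reachable states. For a linear subspace $U\subseteq\bQ^{m+1}$, let
$I^U$ be the family which is $U\times U$ at $q$ and agrees with $T$ elsewhere.

\begin{theorem}[\textbf{Weakest Invariants as Rational Points}]\label{th-points}
If $\cE$ has no solution then $I^{\{\vec{0}\}}$ is the only weakest invariant of
$\cR_\cE$. Otherwise, $\vec{v}\mapsto I^{\bQ\vec{v}}$ is a bijection from the
solutions of $\cE$ onto the weakest invariants of $\cR_\cE$.
\end{theorem}
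\begin{proof}
Let $I$ be an invariant. Since $I_q$ contains the origin, it is a linear subspace.
Put $U\ud\{\vec{u}\mid(\vec{u},\vec{0})\in I_q\}$. By the two self-loops,
$(\vec{u},\vec{w})\in I_q$ implies $\vec{u},\vec{w}\in U$. Conversely, if
$\vec{u},\vec{w}\in U$ then $I_q$ contains $(\vec{u},\vec{0})$,
$(\vec{0},\vec{w})$ and their sum. Hence $I_q=U\times U$. No edge leaves the other
nodes, so $I^U$ is an invariant which contains $I$.

It remains to find the subspaces $U$ for which $I^U$ is inductive. The self-loops
always preserve $U\times U$. The edge to $c_0$ requires that
$\vec{u}\mapsto u_0$ be injective on $U$. This means that $U=\{\vec{0}\}$, or
$U=\bQ\vec{v}$ for a unique $\vec{v}$ with $v_0=1$. For $U=\{\vec{0}\}$, all the
edges to the nodes $c_e$ are respected. For $U=\bQ\vec{v}$, the points of
$U\times U$ are the pairs $(\lambda\vec{v},\mu\vec{v})$, and:
\begin{align*}
\text{the edge to $c_e$ is respected}
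 &\Leftrightarrow\quad[\text{as $v_0=1$ and $\ell$ is linear}]\\
\forall\lambda,\mu\in\bQ.\ \mu=\lambda v_i\Rightarrow\mu v_j=\lambda\ell(\vec{v})
 &\Leftrightarrow\quad[\text{by substitution}]\\
v_iv_j=\ell(\vec{v}).&
\end{align*}
Thus $I^U$ is an invariant iff $U$ is $\{\vec{0}\}$ or is spanned by a solution.
Distinct solutions span incomparable lines, and each such line strictly contains
$\{\vec{0}\}$. \qed
\end{proof}

\begin{corollary}\label{cor-weakest}
By {\rm (D2)}, for each of the following tasks there is a fixed program in
$\cC[=]$, with a fixed initial state, on which no algorithm solves it. The input
includes a property $T$ for which an invariant exists.
\begin{enumerate}[{\rm (a)}]
\item Compute a weakest invariant.
\item Decide whether a given invariant is weakest.
\item Decide whether a greatest invariant exists.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $H$ be r.e.\ and not recursive, and take $p=p_2(k,\cdot)$, with a degree bound
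$d$ independent of $k$. Only the form $\ell_p$ depends on $k$, and it occurs only
in $T$. So the program $\cR_{\cE_p}$ is fixed. By Theorem~\ref{th-points}, if
$k\notin H$ then $I^{\{\vec{0}\}}$ is the only weakest invariant, and if $k\in H$
then it is not weakest. This proves (a) and (b). For (c), replace $p(\vec{z})$ by
$(s^2+\sum_iz_i^2)\,((s-1)^2+p(\vec{z})^2)$. This polynomial has exactly one
rational zero if $k\notin H$, and at least two otherwise. \qed
\end{proof}

In the domains treated by~\cite{padon,ranzato} the weakest invariant is unique.
With inequality guards and rounding, uniqueness alone does not make it computable.

\begin{theorem}\label{th-greatest}
By {\rm (D1)}, there is a fixed program in $\cC[=,<,\rnd]$, with a fixed initial
state, and a computable sequence of properties $T^k$, each having an invariant,
such that no algorithm computes a weakest invariant from $k$. By {\rm (D3)}, they
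can be chosen so that a greatest invariant exists for every $k$.
\end{theorem}
\begin{proof}
Extend $\cR_\cE$ by two nodes $r$ and $\err$, with $T_r\ud\{u_0=1\}$ and
$T_{\err}\ud\varnothing$, and by the following edges, where $i\in[1,m]$:
\[
q\edge{u_0=1}r,\qquad r\edge{\vec{w}:=\vec{0}}q,\qquad
r\edge{u_i:=\floor{u_i}}r,\qquad r\edge{u_i<0}\err.
\]
Let $I$ be an invariant. As before, $I_q=U\times U$, where $U$ is $\{\vec{0}\}$ or
is spanned by a solution $\vec{v}$. Every $(\vec{u},\vec{w})\in I_r$ satisfies
$u_0=1$ and $\vec{u}\in U$. So $I_r=\varnothing$ in the first case, and
$(\vec{v},\vec{0})\in I_r\subseteq\{\vec{v}\}\times\bQ^{m+1}$ in the second. In
the second case the roundings force $\vec{v}$ to be integral, and the edges to
$\err$ force it to be nonnegative.

Conversely, $I^{\{\vec{0}\}}$ extends to an invariant which is empty at $r$ and
$\err$. For each solution $\vec{v}\in\bN^{m+1}$, $I^{\bQ\vec{v}}$ extends to an
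invariant which is $\{\vec{v}\}\times\bQ^{m+1}$ at $r$ and empty at $\err$. Every
invariant is contained in one of these. Hence Theorem~\ref{th-points} holds for
the extended program, with solutions in $\bN^{m+1}$ in place of rational ones. Now
argue as in Corollary~\ref{cor-weakest}~(a), with $p_1$ or $p_3$ in place of
$p_2$. With $p_3$ there is at most one solution in $\bN^{m+1}$, so the weakest
invariant is unique. \qed
\end{proof}

\begin{remarkbf}
Guards are needed for these results. For an affine or nondeterministic assignment,
the set of values all of whose successors lie in an affine subspace is again an
affine subspace. So, for unguarded programs, the co-inductive iteration from $T$
stays in $\Aff$, terminates, and yields the greatest invariant whenever there is
an invariant.

Relations between variables are needed too. Consider the constant propagation
domain $\Const$, the other case study of~\cite{ranzato}, on integer linear
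programs with $S$ and $T$ in the domain. A candidate invariant is one of finitely
many patterns of $\bot$ and $\top$, together with a tuple of integers. Being a
maximal invariant is a Presburger property of this tuple. So a weakest invariant
in $\Const$ can be computed, although $\Const$ is not closed under unions
either. \qed
\end{remarkbf}

\subsection{One Equation per Node}

Another way to ask for a weak invariant is to bound the number of its equations,
as template-based methods do. Let $\Line\subseteq\Aff$ consist of the subsets of
$\bQ^2$ defined by one affine equation, namely $\varnothing$, the lines and
$\bQ^2$. This is a flat lattice of height $2$, like $\Const$ for one variable.
However, a point has no best approximation in $\Line$, so the decidability
argument of~\cite{ranzato} does not apply.

\begin{theorem}\label{th-line}
From a polynomial $p\in\bZ[z_1,\dots,z_m]$ one can compute a loop-free
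unreachability instance in $\cC[=]$, with two variables, which has an invariant in
$\Line^Q$ iff $p$ has a rational zero. Hence, by {\rm (D2)}, the Monniaux problem
on $\Line$ is undecidable for such instances.
\end{theorem}
\begin{proof}
Let $C$ be a circuit for $p$. For each input gate $g_i$, add to $\cP_C^{\err}$ two
nodes $a_i,b_i$ and the edges
\[
\ini\edge{(x,y):=(0,1)}a_i\edge{y=0}[g_i],\qquad\qquad
a_i\edge{y=1}b_i\edge{x=1}\err.
\]
Let $I\in\Line^Q$ be an invariant. Then $I_{a_i}$ contains $(0,1)$. It does not
contain $(1,1)$, because this point would reach $\err$. So $I_{a_i}$ is a line
which is not horizontal, and it contains a point $(v_i,0)$ with $v_i\in\bQ$. This
point belongs to $I_{[g_i]}$. Since $I_{\err}=\varnothing$,
Corollary~\ref{cor-sim} gives $p(\vec{v})=0$.

Conversely, let $p(\vec{v})=0$. Extend $J^{\vec{v}}$ by $\varnothing$ at $\err$,
by the line through $(0,1)$ and $(v_i,0)$ at $a_i$, and by $L(0)$ at $b_i$. The
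old edges are respected by Corollary~\ref{cor-sim}, and the new ones by
construction. By Lemma~\ref{lem-sim}~(b), all the components belong to
$\Line$. \qed
\end{proof}

With real variables and real coefficients, the same question is decidable by
quantifier elimination, as it is for any polynomial template (see~\cite{mon26}).

\section{Future Work}

Theorem~\ref{th-class} treats inequalities one at a time. The bca of a conjunction
of inequalities can be more precise than the composition of the bca's of its
conjuncts. Computing it leads to linear programs whose coefficients are given by
circuits, and we do not know whether the Monniaux problem then stays in
$\Ptime^{\PosSLP}$. For integer programs we have proved $\PSPACE$-hardness but no
matching upper bound. One obstacle is that deciding whether a subspace has an
integer point involves greatest common divisors of exponentially long numbers.

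We also leave open whether, for programs in $\cC[=]$, the greatest invariant is
computable when it exists. By Theorem~\ref{th-points}, an analogue of (D3) for
rational zeros would give a negative answer.

\end{document}
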